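# Two Exact Thresholds for Global Recall in Steep Dense Associative Memories

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dense associative memory with $N$ binary neurons and $e^{\alpha N}$ random memories is studied under the asynchronous update rule of Krotov and Hopfield. The energy function is an exponential $e^{\beta x}$ or a rectified polynomial of degree $\nu N$. Two global capacities are determined. First, for $\beta\ge1$ or $\nu\ge2$, we find the load at which spurious states appear. Below it, with high probability, every one of the $2^N$ initial states converges to a stored memory. For the exponential this load is the Shannon capacity of the binary symmetric channel with crossover probability $1/(1+e^{2\beta})$. Second, for all $\beta,\nu>0$, we find the larger load at which the probability of reaching a memory from a random initial state drops from one to zero, with no limit on the running time. For the exponential it is the Shannon capacity at crossover probability $1/(1+e^{4\beta})$.

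## 1 Introduction

An associative memory should answer a query with one of its stored patterns. Storage capacity measures only part of this requirement, since a network whose memories are stable can also have unwanted stable states. These spurious states have been known since the early work on the Hopfield model [1, 2], and procedures such as unlearning were proposed to suppress them [3].

Krotov and Hopfield [4] showed that a steeper energy function increases the storage capacity. Their update rule compares two energies instead of following a local field. In their Appendix B they also ran the network from random initial states and measured the number of memories $K_{1/2}$ at which half of the runs end in a memory. That experiment probes the entire landscape. Can a steep energy remove all spurious states, and up to what load? Once such states exist, when do they begin to trap the dynamics?

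Most results on steep energies are local. Demircigil et al. [5] proved that the energy function $e^x$ stores exponentially many memories and corrects random errors. Lucibello and Mézard [6] computed retrieval thresholds for continuous neurons. Among global results, Dembo and Zeitouni [7] designed Coulomb-type memories without spurious states, and our first step uses their idea of a maximum principle. Gayrard [8] constructed mixture states for several energy functions; we return to that work in section 3.

This paper answers both questions for random memories at exponential load. The exact answer to the first requires a sufficiently steep energy. The two thresholds coincide with the points at which a sum of random exponentials begins to obey the law of large numbers and the central limit theorem [9]. Those limit laws describe the energy of one fixed state, whereas here we must control all states, or a complete trajectory.

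## 2 Associative memory at exponential load

Fix $0<\alpha<\ln2$. The network stores $K=\lceil e^{\alpha N}\rceil$ independent uniform vectors $\xi^\mu\in\{\pm1\}^N$. Its energy is $-W$, where

$$W(\sigma)=\sum_{\mu=1}^K F(\xi^\mu\cdot\sigma),\qquad F(x)=e^{\beta x}\quad\text{or}\quad F(x)=(x/N)_+^n,\ \ n=\lceil\nu N\rceil .$$

Let $\sigma^i$ be $\sigma$ with neuron $i$ flipped, and call $D_i(\sigma)=W(\sigma^i)-W(\sigma)$ the *gain*. At each step a uniformly random neuron is selected, and it is flipped if its gain is positive. A *spurious state* is a fixed point that is not a memory. "With high probability" (w.h.p.) refers to $N\to\infty$.

Put $\phi(m)=\beta m$ or $\phi(m)=\nu\ln m$, so that $F(mN)=e^{N\phi(m)+o(N)}$ for $m>0$. Define

$$r(m)=e^{2\phi'(m)},\qquad p(m)=\frac1{1+r(m)}.$$

Then $F(x+2)/F(x)\to r(m)$ as $x/N\to m>0$. There is also a constant $\rho>1$ with $F(x+2)\ge\rho F(x)$ for all $x\le N$.

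Let $h$ be the binary entropy in nats and $I(m)=\ln2-h(\frac{1-m}2)$. An overlap equals an admissible value $x$ with probability $P(x)=e^{-NI(x/N)+o(N)}$. Define $m_\alpha\in(0,1)$ by $I(m_\alpha)=\alpha$. For $j=1,2$ let $m_j\in(0,1)$ maximize the strictly concave function $j\phi-I$, and set $\alpha_j=I(m_j)$. Thus

$$m_j=\tanh\big(j\phi'(m_j)\big).$$

For the exponential, $\alpha_j=\ln2-h\big(1/(1+e^{2j\beta})\big)$.

**Theorem 1 (every initial state).**

(a) *Suppose $\beta\ge1$ or $\nu\ge2$, and $\alpha<\alpha_1$. There is $\eta>0$ such that w.h.p. every state $\sigma$ that is not a memory has a neighbor with $W(\sigma^i)\ge(1+\eta)W(\sigma)>0$. Hence there are no spurious states, and from every initial state a memory is reached in $O(N^2\ln N)$ expected steps.*

(b) *For all $\beta,\nu>0$, if $\alpha>\alpha_1$, then w.h.p. spurious states exist.*

(c) *If $\beta>\frac12\ln2$ or $\nu>\frac14\ln2$, the conclusion of (a) holds for all sufficiently small $\alpha$. If $\beta<\frac12\ln2$ or $\nu<\frac14\ln2$, spurious states exist w.h.p. at every $\alpha$.*

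**Theorem 2 (a random initial state).** *For all $\beta,\nu>0$, the probability that the dynamics started from a uniformly random state ends in a memory tends to $1$ if $\alpha<\alpha_2$, and to $0$ if $\alpha>\alpha_2$.*

In Theorem 2 the probability is over the memories, the initial state and the order of updates. For the model $F(x)=e^x$ of [5], the thresholds are $\alpha_1\approx0.328$ and $\alpha_2\approx0.603$.

One observation is used repeatedly. For fixed $\sigma$ and $i$, a memory contributes $\pm(F(x)-F(x-2))$ to $D_i(\sigma)$. Here $x$, its *level*, is the larger of its overlaps with $\sigma$ and $\sigma^i$. A level equals $x$ with probability at most $2P(x)$. Given the levels, the signs are independent and uniform.

## 3 The case of three memories

Consider a group of memories whose overlaps with $\sigma$ are close to $mN$. Suppose those that disagree with $\sigma$ at site $i$ carry a share $s$ of the group's contribution to $W$. Flipping that site multiplies the contribution by

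$$s\,r(m)+\frac{1-s}{r(m)},\qquad\text{which exceeds 1 exactly when } s>p(m). \tag{1}$$

The factor is exact for the exponential and asymptotic for the polynomial.

Now store just three random memories with $F(x)=e^{\beta x}$, and let $\sigma$ be their majority. One of them carries at least a third of $W$, and w.h.p. it is outvoted at some site. If $\beta>\frac12\ln2$, then $p<1/3$, so that site flips and the mixture is unstable. In contrast, the field rule $\sigma_i\leftarrow\operatorname{sign}\sum_\mu\xi_i^\mu F'(\xi^\mu\cdot\sigma)$ preserves a majority with three equal overlaps at every $\beta$. The energy-based rule of [4] is therefore essential.

Theorem 1.7 of [8], as stated, asserts that such mixtures are fixed points of the energy-based rule for every $\beta>0$. That statement is incompatible with Theorem 1, and the calculation above is a direct counterexample to it. No result of [8] is used below.

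## 4 Recall from every initial state

At exponential load one must exclude mixtures of any size, with unequal weights, formed from atypically correlated memories. The following inequality does this. Here $H$ denotes Shannon entropy and $w(S)=\sum_{\mu\in S}w_\mu$.

**Lemma 1.** *Suppose $\beta\ge1$ or $\nu\ge2$, and $m\in[m_1,1]$. Let $w$ be a probability vector on $\{1,\dots,k\}$ with all $w_\mu\le p(m)$. Let $S$ be a random subset that contains each element with probability $(1-m)/2$ and always satisfies $w(S)\le p(m)$. Then*

$$\ln2+H(S)\le k(\ln2-\alpha_1).$$

Subadditivity gives this bound without the term $\ln2$. That term pays for the free choice of the state $\sigma$. The proof is in Appendix A.

### Absence of spurious states

*Proof of Theorem 1(a).* Fix $m'\in(m_\alpha,m_1)$ and an integer $k_0>\ln2/(I(m')-\alpha)$. The following properties hold w.h.p.

1. For any $k\le k_0$ memories, the empirical distribution of their $N$ columns in $\{\pm1\}^k$ has entropy at least $k(\ln2-\alpha)-N^{-1/2}$.
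2. For all $\sigma$ and $x$, at most $2KP(x)+N$ memories have overlap $x$ with $\sigma$.
3. $W>0$ everywhere.

Indeed, an empirical distribution of entropy $H$ has probability at most $e^{N(H-k\ln2)}$, and there are at most $(N+1)^{2^k}$ such distributions and $K^k$ tuples. Property 2 fails for given $\sigma,x$ with probability at most $e^{-N}$, by Chernoff's bound. Property 3 fails with probability at most $2^N(3/4)^K$.

Suppose no $\eta$ works. Then along a sequence of $N$ there are memories with properties 1–3 and a state $\sigma$, not a memory, such that $\max_iW(\sigma^i)\le(1+o(1))W(\sigma)$. We pass to subsequences freely.

Averaging over $i$ multiplies the contribution of a memory with overlap $mN$ by (1) with $s=(1-m)/2$. For $m\le m_1-\delta$ this factor exceeds $1$ by a constant. For the polynomial at small or negative $m$, the same conclusion follows from $F(x+2)\ge4F(x)$. Consequently the largest overlap is $(m+o(1))N$ for some $m\ge m_1$.

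If $k$ memories have overlap at least $m'N$, their column entropy is at most $\ln2+kh(\frac{1-m'}2)$, because a column is determined by $\sigma_i$ and the set of memories that disagree with it. By property 1 there are fewer than $k_0$ such memories. By property 2, and because $\phi-I$ increases up to $m_1$, all the others contribute at most

$$\sum_{x<m'N}(2KP(x)+N)F(x)\le e^{N\phi(m')+o(N)}=o(W(\sigma)).$$

Keep the $k<k_0$ memories whose shares of $W(\sigma)$ have positive limits $w_\mu$. These limits sum to one, and the corresponding overlaps are within $O(1)$ of the largest. Let $S_i$ be the set of these memories that disagree with $\sigma$ at site $i$. By (1), $w(S_i)\le p(m)$ for all $i$ once $N$ is large. Since $\sigma$ is not a memory, each $\mu$ belongs to some $S_i$, and so $w_\mu\le p(m)$.

The limiting empirical law of $S_i$ thus satisfies the hypotheses of Lemma 1. Together with property 1, the lemma gives

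$$k(\ln2-\alpha)\le\ln2+H(S)\le k(\ln2-\alpha_1),$$

contradicting $\alpha<\alpha_1$.

Finally, the range of $\ln W$ is $O(N\ln N)$. Outside the memories, each step increases $\ln W$ by at least $\ln(1+\eta)$ with probability at least $1/N$. This gives the time bound. ∎

*Proof of the first part of Theorem 1(c).* The hypothesis says that $r(1/2)>2$. Steepness entered the preceding proof only through Lemma 1, and one value of $k_0$ serves for all small $\alpha$.

If the claim fails for a sequence $\alpha\to0$, take a further limit of the weights and of the joint law of $\sigma_i$ and the column. This yields weights $w_\mu\le p(m)$ and random signs $(s,\zeta_1,\dots,\zeta_k)$ such that

$$\zeta\text{ is uniform on }\{\pm1\}^k,\qquad \mathbb E\,s\zeta_\mu=m,\qquad w\{\mu:\zeta_\mu\ne s\}\le p(m).$$

Since $p(m)<1/2$, we have $k\ge3$, and $3m\le\mathbb E|\zeta_1+\zeta_2+\zeta_3|=3/2$. Thus $p=p(m)\le p(1/2)<1/3$. Every sign vector occurs, so every subset has weight at most $p$ or at least $1-p$. But adding elements one at a time, in steps of at most $p<1-2p$, cannot cross this gap. ∎

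### Appearance of spurious states

**Lemma 2.** *Let $\alpha\le\alpha_2$. Let $(s,\zeta_1,\dots,\zeta_k)$ be random signs whose law is invariant under permutations of the $\zeta_\mu$. Suppose that*

- *$m=\mathbb E\,s\zeta_1$ lies in $(m_\alpha,1)$;*
- *the number of $\zeta_\mu$ different from $s$ is always less than $kp(m)$;*
- *$H((\zeta_\mu)_{\mu\in B})>|B|(\ln2-\alpha)$ for every nonempty $B$.*

*Then w.h.p. there is a spurious state.*

*Proof.* First, at a fixed state all gains are w.h.p. $o(F(mN))$. To see this, take $m'>m_\alpha$. W.h.p. no level exceeds $m'N$, and the terms with lower levels have variance at most

$$\exp\Big(N\max_{t\le m'}[\alpha+2\phi(t)-I(t)]+o(N)\Big).$$

Since $m_\alpha\le m_2$, the maximum tends to $2\phi(m_\alpha)<2\phi(m)$ as $m'\downarrow m_\alpha$. Chebyshev's inequality applies.

Next we use the standard covering argument of information theory [10]. Round the probabilities of $(s,\zeta)$ down to multiples of $1/N$, and put the remainder on the all-plus vector. Split the memories into $k$ groups of size $K'=\lfloor K/k\rfloor$. Let $Z$ count the tuples, with one memory from each group, whose columns have the rounded distribution of $\zeta$.

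Let $\pi_B$ be the probability that $|B|$ memories have the corresponding marginal distribution. Then $K'^{|B|}\pi_B\to\infty$ by the entropy hypothesis. Two tuples that share exactly the entries in $B$ are both counted with probability $\pi_{\{1,\dots,k\}}^2/\pi_B$. Hence

$$\frac{\operatorname{Var}Z}{(\mathbb EZ)^2}\le\sum_{B\ne\emptyset}\frac1{K'^{|B|}\pi_B}\to0.$$

For each counted tuple choose a state $\sigma$, depending only on that tuple, which completes the rounded joint distribution. The $k$ overlaps are equal to one another and are $mN+O(1)$. By (1), every flip lowers their contribution by at least $cF(mN)$. The other memories are independent of $\sigma$, so w.h.p. none equals $\sigma$ and their contribution to each gain is $o(F(mN))$. By Markov's inequality, all but $o(\mathbb EZ)$ counted tuples give spurious states. ∎

*Proof of Theorem 1(b).* For $\alpha>\alpha_2$ the claim follows from section 6. Let $\alpha_1<\alpha\le\alpha_2$, put $u=(1-m_\alpha)/2$, and choose $\theta$ with $u<\theta<(1-m_1)/2=p(m_1)$.

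Let $S\subset\{1,\dots,k\}$ contain each element independently with probability $u$, conditioned on $|S|\le\theta k$. Take an independent uniform sign $s$, and let $\zeta_\mu=-s$ exactly for $\mu\in S$. The conditioning strictly lowers the marginals, so $m>m_\alpha$ and $\theta<p(m)$.

The excluded event is exponentially unlikely in $k$, so $H(S)\ge kh(u)-o_k(1)$. Subadditivity then gives $H(S\cap B)\ge|B|h(u)-o_k(1)$ for all $B$. The mutual information between $s$ and any one $\zeta_\mu$ is $I(m)>\alpha$. Therefore

$$H((\zeta_\mu)_{\mu\in B})\ge|B|(\ln2-\alpha)+\alpha-o_k(1),$$

and Lemma 2 applies for large $k$. ∎

*Proof of the second part of Theorem 1(c).* Now $p(1/2)>1/3$, which also gives $m_1<1/2$. For $\alpha\le\alpha_1$, apply Lemma 2 to three independent signs and their majority. For $\alpha>\alpha_1$, use (b). ∎

## 5 Recall from a random initial state

This section proves Theorem 2 for $\alpha<\alpha_2$. The first steps of the dynamics converge to a Markov chain in which infinitely many memories compete. We show that one of them wins.

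Put $u=(1-m_\alpha)/2$ and $r=r(m_\alpha)$, and define $a$ by $r^a=(1-u)/u$. The condition $\alpha<\alpha_2$ means $0<a<2$. Set

$$\lambda(q)=ur^q+(1-u)r^{-q},\qquad\kappa=\lambda(1)-1,\qquad\gamma=r-1/r.$$

Then $\lambda(a)=1$, the function $\lambda(q)^{1/q}$ is strictly increasing, and $\gamma u-\kappa=1-1/r$.

We need the following tail estimates, proved in Appendix B.

**Lemma 3.** *Let $Y=\sum c_\mu(\epsilon_\mu-u)$, where $c_\mu\ge0$, $\|c\|_2\le1$, and the $\epsilon_\mu$ are independent Bernoulli$(u)$. The following hold uniformly in the coefficients.*

(i) *$\mathbb P(Y\ge0)\ge c_0>0$.*

(ii) *$\mathbb E[(Y-t_+)^2\mid Y>t]\le C$ whenever $\mathbb P(Y>t)>0$.*

(iii) *For each $\delta>0$, $\mathbb P(Y>t+\delta)\le o(1)\,\mathbb P(Y>t)$ as $t\to\infty$.*

### The limiting chain

Fix the initial state $\sigma$. Let $x_*$ be the largest $x$ with $KP(x)\ge1$. Then $x_*/N\to m_\alpha$ and $P(x_*+2)/P(x_*)\to r^{-a}$. It suffices to consider subsequences along which $KP(x_*)\to\vartheta\in[1,\infty)$.

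The weights $w_\mu=F(\xi^\mu\cdot\sigma)/F(x_*)$ converge to a Poisson process with mean $\vartheta r^{-aj}$ points at $r^j$, $j\in\mathbb Z$. Almost surely it lies in $\ell^q$ exactly for $q>a$.

At each step, mark memory $\mu$ by $\epsilon_\mu=1$ if it disagrees with $\sigma$ at the selected site, and by $0$ otherwise. During any fixed number of steps the sites are w.h.p. distinct, and the marks converge to independent Bernoulli$(u)$ variables. A flip multiplies $w_\mu$ by $r^{2\epsilon_\mu-1}$. Since $\lambda(a)=1$, flipping a fixed set of sites preserves the Poisson law.

Both $P$ and $PF^2$ are log-concave. Hence, in any fixed gain and for every $j\in\mathbb Z$, the expected number of levels above $x_*+2j$ is at most $C(r^{-a}+o(1))^j$. The other terms have mean zero and variance at most $C(r^{2-a}+o(1))^jF(x_*)^2$. Taking $j$ to be a small multiple of $\ln t$ gives

$$\mathbb P\big(|D_i(\sigma)|>tF(x_*)\big)\le Ct^{-c}. \tag{2}$$

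Taking $j\to-\infty$ shows that the normalized gains, for all flips among a fixed number of sites, converge jointly to

$$D=\lim_{\delta\to0}\sum_\mu w_\mu(r^{2\epsilon_\mu-1}-1)\mathbf 1\{w_\mu r^{\epsilon_\mu}\ge\delta\}=b+\gamma\sum_\mu w_\mu(\epsilon_\mu-u).$$

Here $w$ denotes the current weights, $\delta$ runs over powers of $r$, and

$$b=\lim_{\delta\to0}\Big[\kappa\sum_{w_\mu\ge\delta}w_\mu+u(r-1)\vartheta(\delta/r)^{1-a}\Big].$$

The last term is the mean contribution of the weights equal to $\delta/r$. Their variance is $O(\delta^{2-a})$.

If $a<1$, then $b=\kappa\|w\|_1>0$. If $a=1$, then $\kappa=0$ and $b$ is a positive constant. If $a>1$, the bracket has mean zero, so $b/\kappa$ is the compensated Poisson sum of the weights, and $D$ is the increment of that sum. In all cases, the limiting chain flips when $D>0$, and then

$$w_\mu'=w_\mu r^{2\epsilon_\mu-1},\qquad b'=b+\kappa D.$$

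Given $w$, the variable $D$ is an infinite sum of independent two-valued terms and has no atom. Thus the flip decisions converge too. Also, either $b\ge0$ or $\|w\|_1=\infty$, so $\mathbb P(D>0\mid w)>0$ and the chain makes infinitely many flips.

Say that the chain is *captured* if there is a memory $\mu$ such that, from some step on, it flips exactly when $\epsilon_\mu=1$.

**Proposition.** *The limiting chain is captured almost surely.*

*Proof.* Index time by flips, so that the marks are conditioned on the increasing event $D>0$. By Harris's inequality, their law stochastically dominates the product law. In particular, $\pi_\mu=\mathbb P(\epsilon_\mu=1\mid D>0)\ge u$. Expectations of primed quantities are conditional on the past.

**Step 1: some memory is repeatedly significant.** We show that the event

$$\mathcal B=\Big\{\|w\|_\infty/\max(\|w\|_2,|b|)\to0\Big\}$$

has probability zero. Two martingale facts are used for a positive process $X$. If $\mathbb EX'\le(\Lambda+o(1))X$, its exponential growth rate is at most $\ln\Lambda$. If $\ln X$ has bounded increments and drift at least $\ln\Lambda-o(1)$, its growth rate is at least $\ln\Lambda$. Each holds almost surely on the event where its hypothesis holds.

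Let $a<1$, and choose $q\in(a,1)$. On $\mathcal B$ we have $\|w\|_2=o(\|w\|_1)$, so the conditioning event has probability $1-o(1)$. Thus $\|w'\|_1/\|w\|_1\to\lambda(1)$ in conditional probability, while $\mathbb E\|w'\|_q^q\le(\lambda(q)+o(1))\|w\|_q^q$. Then $\|w\|_1$ grows faster than $\|w\|_q$, which is impossible.

Let $a\ge1$, so that $-1<\kappa\le0$ and $b$ never increases. Choose $q\in(a,2)$ and put $M^q=|b|^q+\|w\|_q^q$. On $\mathcal B$, both $\|w\|_\infty$ and $\|w\|_2$ are $o(M)$. By Lemma 3(ii), $D=b_++O(\|w\|_2)$ in mean square. Hence $\mathbb E|b'|^q\le|b|^q+o(M^q)$, and

$$\gamma\sum_\mu w_\mu(\pi_\mu-u)=\mathbb ED-b\le CM.$$

The summands are nonnegative, so

$$\mathbb E\|w'\|_q^q\le\lambda(q)\|w\|_q^q+C\|w\|_\infty^{q-1}M.$$

Since $\lambda(q)>1$, the growth rate of $M$ on $\mathcal B$ is at most $\frac1q\ln\lambda(q)$.

For a lower bound, fix $\varepsilon,\delta>0$ and consider late times on $\mathcal B$ at which $\|w\|_2\ge\varepsilon$. Call $\mu$ large if $w_\mu\ge\delta\|w\|_2$. There are at most $\delta^{-2}$ large memories. If one exists, then $-b/\|w\|_2\to\infty$, because $b$ is bounded above. Lemma 3(iii), applied to the sum without $\mu$, then gives $\pi_\mu\to1$. So with probability $1-o(1)$ each large $w_\mu^2$ is multiplied by $r^2>\lambda(2)$.

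Under the product law, the remaining squared weights have their sum multiplied by $\lambda(2)$ on average, with variance $O(\delta^2\|w\|_2^4)$. By domination, the resulting lower tail bound survives the conditioning. Since $\delta$ is arbitrary, $\ln\|w\|_2$ has drift at least $\frac12\ln\lambda(2)-o(1)$ at these times.

For a small $\theta>0$, the bounded process $\max(\|w\|_2,\varepsilon)^{-\theta}$ therefore eventually has nonpositive drift on $\mathcal B$, and so converges there. On the other hand, the weights dominate those of the unconditioned chain, whose law is stationary. Hence $\limsup\|w\|_2>0$ almost surely. Choosing a rational $\varepsilon$ below this limit superior shows that eventually $\|w\|_2\ge\varepsilon$.

The growth rate of $\|w\|_2$ on $\mathcal B$ is thus at least $\frac12\ln\lambda(2)>\frac1q\ln\lambda(q)$. This contradicts $\|w\|_2\le M$.

**Step 2: a significant memory can outrun the others.** Suppose $w_1=\|w\|_\infty\ge\varepsilon\max(\|w\|_2,|b|)$. Define

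$$x=\frac b{w_1}-\kappa,\qquad y=\sum_{\mu\ne1}\frac{w_\mu^2}{w_1^2},\qquad d=x+\gamma\sum_{\mu\ne1}\frac{w_\mu}{w_1}(\epsilon_\mu-u).$$

Then $D/w_1=d+r^{2\epsilon_1-1}-1$.

Consider the *forced* chain, in which each flip is also conditioned on $\epsilon_1=1$. An event concerning $R$ flips has true probability at least $u^R$ times its forced probability. In the forced chain, memory 1 stays largest, $y$ never increases, the conditioning is $d>1-r$, and $x'=(x+\kappa d)/r$. By Lemma 3(ii), $d=\max(x,1-r)+O(\sqrt y)$ in mean square. Consequently

$$\mathbb E|x'|\le\frac{\max(1,\lambda(1))}{r}|x|+C\sqrt y. \tag{3}$$

The coefficient is less than one, so $\sup_t\mathbb E|x_t|\le C_\varepsilon$.

Call a state *loose* if each $\mu\ne1$ has $\epsilon_\mu=0$ with forced probability at least $(1-u)\min(c_0,1/2)$. In a loose state, $\mathbb Ey'\le(1-c)y$. Each of the following conditions makes a state loose.

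- $x\ge\min(\kappa,0)$. If $\epsilon_\mu=0$ and the remaining centered sum is nonnegative, then $d\ge\min(\kappa,0)-\gamma u>1-r$. Apply Lemma 3(i). This condition always holds when $a\le1$.
- $d>1-1/r$ has forced probability at least $1/2$. Resetting any one mark to zero lowers $d$ by at most $\gamma$, which leaves $d>1-r$.

In a state that is not loose, therefore, $\kappa<0$ and $z=x/\kappa>1$, and with probability at least $1/2$,

$$z'-1/r\le(z-1/r)/r.$$

So from $|x|\le A$ a loose state is reached within $R=R(A)$ flips with probability at least $2^{-R}$. Markov's inequality for $|x_t|$ now gives

$$\mathbb Ey_{t+R+1}\le(1-c_A)\mathbb Ey_t+c_A\,y_0C_\varepsilon/A$$

for some $c_A>0$. Since $A$ is arbitrary, $\mathbb Ey_t\to0$, and then $\mathbb E|x_t|\to0$ by (3). Both limits are uniform over the starting states under consideration. Hence, for each $\delta>0$, the true chain reaches $x^2+y\le\delta$ with probability at least $c(\varepsilon,\delta)>0$.

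**Step 3: capture.** From such a state, consider the walk that flips exactly when $\epsilon_1=1$. The other marks are now unconditioned, so at each flip

$$\mathbb Ey'=\lambda(2)y/r^2,\qquad\mathbb Ex'^2\le\lambda(1)^2x^2/r^2+Cy.$$

Both moments decay geometrically. The true chain can depart from this walk only at a step with $|d|\ge1-1/r$, which has probability at most $C(x^2+y)$. There are $1/u$ steps per flip on average. The total probability of departure is thus at most $C\delta$, which is below $1/2$ for small $\delta$.

By Step 1, the conditional probability of capture almost surely does not tend to zero. Lévy's zero–one law finishes the proof. ∎

### Return to the finite network

Given $\varepsilon>0$, choose $T$ and $j$ so that, with probability at least $1-\varepsilon$, capture begins by step $T$ and the capturing memory has initial weight in $[r^{-j},r^j]$. For any fixed $T'>T$, the finite network then follows such a memory during steps $T+1,\dots,T'$ with probability at least $1-\varepsilon-o(1)$.

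The expected number of memories with $|\xi^\mu\cdot\sigma-x_*|\le2j$ is bounded. For each of them, and each of the at most $2^T$ possible states at step $T$, define an ideal path that thereafter copies $\xi^\mu$ at every selected site. This path is independent of the other memories.

After $s$ corrections, the term of $\xi^\mu$ in any gain has magnitude at least $c\rho^sF(x_*)$. During the first $uN/2$ steps, each step makes a correction with probability bounded below. By (2), the other memories overrule the ideal path at step $t$ with probability at most $Ce^{-c\min(t-T,N)}$, with constants independent of $T'$.

Summing over the ideal paths and over $T'<t\le N^2$ gives $Ce^{-c(T'-T)}+o(1)$. By step $N^2$ the ideal path has w.h.p. reached $\xi^\mu$, which is w.h.p. a fixed point by (2). Let $N\to\infty$, then $T'\to\infty$, then $\varepsilon\to0$. This proves Theorem 2 for $\alpha<\alpha_2$. ∎

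## 6 Relationship to a Gaussian energy landscape

Now let $\alpha>\alpha_2$. We show that deleting any single memory leaves the whole trajectory unchanged, so that the trajectory cannot find that memory.

Write $\|F\|^2=\sum_xP(x)F(x)^2$. Since $m_\alpha>m_2$, there is $m'\in(m_\alpha,1)$ with $2\phi(m')<\alpha+2\phi(m_2)-I(m_2)$. Put

$$\tilde F(x)=F(x)\mathbf 1\{x\le m'N\},\qquad v_\mu(\sigma)=\frac{\tilde F(\xi^\mu\cdot\sigma)-\mathbb E\tilde F}{\sqrt K\|F\|},\qquad V=\sum_\mu v_\mu.$$

For some $c>0$ and $\tau=e^{-cN}$,

$$|v_\mu|\le\tau,\qquad\mathbb Ev_\mu(\sigma)^2\le1/K,\qquad\|F-\tilde F\|\le\tau\|F\|. \tag{4}$$

Expand $F(\xi\cdot\sigma)=\sum_Bf_{|B|}\xi_B\sigma_B$, where $\sigma_B=\prod_{i\in B}\sigma_i$. With independent standard Gaussians $g_B$, define

$$G(\sigma)=\|F\|^{-1}\sum_Bf_{|B|}\,g_B\,\sigma_B.$$

**Lemma 4.** *For $2\le Q\le e^{\ln^5N}$, the conditional standard deviation of $G(\sigma)$ given its values at any $Q$ other states is at least $\exp(-C\ln^2N\ln Q)$.*

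The proof is in Appendix C.

Fix the initial state and the sequence of selected sites, so that the dynamics can be run on any field. Put $\ell=\lceil e^{\ln^4N}\rceil$ and $\eta=e^{-\sqrt N}$. Call a field *$\eta$-good* if its trajectory makes at most $\ell$ flips and all gains at all visited states exceed $\eta$ in absolute value. Goodness can be decided by $Q=(\ell+1)(N+1)$ adaptive queries at distinct states.

**The Gaussian field is good.** We use a path count from the smoothed analysis of local search [11]. By Lemma 4, each increment of $G$ along a self-avoiding path of $N$ steps has conditional density at most $1/\delta$, where $\delta=e^{-C\ln^3N}$. All its increments lie in $[0,\delta/(4N)]$ with probability at most $(4N)^{-N}$. There are at most $(2N)^N$ such paths.

Thus w.h.p. any $N$ consecutive flips gain at least $\delta/(4N)$. Also $\max|G|\le2\sqrt N$ w.h.p., so there are at most $\ell$ flips. By Lemma 4 again, two of the $Q$ adaptive answers lie within $3\eta$ of each other with probability at most $6\eta Q^2e^{C\ln^6N}\to0$. Hence $G$ is w.h.p. $3\eta$-good.

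Define $\tilde G$ in the same way as $G$, using the coefficients of $\tilde F-\mathbb E\tilde F$ and the same normalization. It has the covariance of $V$. By (4), w.h.p. it differs from $G$ by a constant plus a uniform error $o(\eta)$. Let $z$ be a field of independent standard Gaussians and put $\omega=\eta/N$. Then $\tilde G+\omega z$ is w.h.p. $2\eta$-good.

**Replacement of the Gaussian field.** We use Lindeberg's method, in a form that allows adaptive queries. For a deterministic field $y$, let $\Phi(y)$ be the probability that $y+\omega z$ is $2\eta$-good.

Run the queries on $y+\omega z$. Let $\zeta\in\mathbb R^Q$ list the values of $z$ at the queried states; these are independent standard Gaussians. For another field $v$, let $\Delta\in\mathbb R^Q$ list the values of $v/\omega$ there. Changing the mean of each successive answer gives

$$\Phi(y+v)=\mathbb E\big[\mathbf 1_{\rm good}\,e^{\zeta\cdot\Delta-|\Delta|^2/2}\big].$$

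Expand the exponential to second order in $\Delta$. The remainder is at most

$$C|\Delta|^3(1+|\zeta|+|\Delta|)^3e^{|\zeta||\Delta|}.$$

Take $v$ independent of $(y,z)$, and equal either to $v_\mu$ or to a copy of $\tilde G/\sqrt K$. Given $(y,z)$, the queried states are fixed, so the terms of order at most two have the same expectation in both cases.

Note that $Q/\omega=e^{o(N)}$. By (4) and $\mathbb E|v_\mu(\sigma)|^3\le\tau/K$, the expected remainder in the first case is at most $(Q/\omega)^C\tau/K$. By Gaussian moment bounds, in the second case it is at most $(Q/\omega)^CK^{-3/2}$. Replacing the $K$ summands one at a time yields

$$|\mathbb E\Phi(V)-\mathbb E\Phi(\tilde G)|\le(Q/\omega)^C(\tau+K^{-1/2})\to0.$$

Since $\omega\max|z|=o(\eta)$ w.h.p., the field $V$ is w.h.p. $\eta$-good.

**Deleting one memory.** As $2\tau<\eta$, when $V$ is good every field $V-v_\mu$ has the same trajectory as $V$. The first $\ell$ flips under $V-v_\mu$ are independent of $\xi^\mu$. Therefore the probability that some memory has overlap above $m'N$ with a visited state or one of its neighbors is at most

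$$o(1)+KQe^{-NI(m')}\to0.$$

Outside this event the truncation never acts. The true dynamics follows the same trajectory and stops at a state whose overlaps are all at most $m'N<N$. This completes the proofs of Theorems 2 and 1(b). ∎

## 7 Discussion and conclusions

For $\beta\ge1$ or $\nu\ge2$ the memory has three phases. Below $\alpha_1$, every input leads to a stored pattern. Between $\alpha_1$ and $\alpha_2$, spurious states exist, but a random input almost never ends in one. Above $\alpha_2$, a random input almost always does.

The second transition occurs while typical memories are still stable. For the exponential, Chebyshev's inequality shows that a given memory is w.h.p. a fixed point whenever $\alpha<2\beta-\ln\cosh2\beta$. This bound exceeds $\alpha_2=2\beta\tanh2\beta-\ln\cosh2\beta$. In this model, the capacity measured from random initial states, as in [4], is thus exponentially smaller than the storage capacity.

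The theorems do not cover polynomials of fixed degree or the critical loads themselves. They also do not determine the exact onset of spurious states for $\frac12\ln2\le\beta<1$ or $\frac14\ln2\le\nu<2$.

The Shannon formula does fail in part of that range. Take $e^{2\beta}$ slightly below $3$. Apply Lemma 2 with $k=4$, a uniform sign $s$, and an independent set of disagreeing memories that is uniform among the empty set and the four singletons. This gives spurious states above $\ln2-\frac14\ln10\approx0.118$, whereas $\alpha_1\approx0.131$.

## Appendix A. Details of the entropy bound.

Write $p=p(m)\le1/(1+e^2)$, $u=(1-m)/2$ and $L=\ln r(m)=\ln\frac{1-p}p$. Let $R$ contain each element of $\{1,\dots,k\}$ independently with probability $p$. We claim that

$$J:=\mathbb E\big[e^{tk(w(R)-p)}\mathbf 1\{w(R)\le p\}\big]\le\frac12\qquad\text{whenever}\quad0<\frac1t\le\frac1{\ln2}-1+\frac p2. \tag{5}$$

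Arrange $v_\mu=tkw_\mu$ in decreasing order. Suppose $l\le k$ and $e^{-v_l}\le x$. Condition on $R$ outside $\{1,\dots,l\}$, and generate the rest as an initial segment, of binomial length, of a random ordering. If $j$ is the last length satisfying $w(R)\le p$, the integrand at length $i\le j$ is at most $x^{j-i}$. With $b_i$ denoting the Binomial$(l,p)$ probabilities, this gives

$$J\le\max_jT_j,\qquad T_0=b_0,\quad T_j=b_j+xT_{j-1}.$$

Put $g=-\ln(1-p)\le0.127$, $s=p/(1-p)\le e^{-2}$, $z=lg$ and $y=ls$. Then $y\le(1+s/2)z\le1.068z$, and

$$b_0=e^{-z},\quad b_1=ye^{-z},\quad b_2=\tfrac12y(y-s)e^{-z},\quad b_j\le y^je^{-z}/j!.$$

We use two choices of $l$ and $x$.

- Let $l$ be least with $z\ge\ln2$, and let $x=1/4$. Then $T_0\le1/2$ and $T_1\le e^{-z}(1.068z+\frac14)<0.498$. Since $y<0.88$, we have $b_j<3/8$ for $j\ge2$. Hence all $T_j\le1/2$.
- Let $l$ be least with $z\ge\ln4$, and let $x=1/2$. Then $T_0\le1/4$ and $T_1\le e^{-z}(1.068z+\frac12)<0.498$. Next, $T_2=e^{-z}[\frac12y(y+1-s)+\frac14]$. Substituting $y=(1+s/2)z$ gives an upper bound increasing in $s$, so $T_2\le e^{-z}(0.57z^2+0.462z+\frac14)<0.498$. Since $y<1.62$, we have $b_j<1/4$ for $j\ge3$. Again all $T_j\le1/2$.

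Let $n_1$ and $n_2$ be the largest integers with $n_1g<\ln2$ and $n_2g<\ln4$. Then $n_2-2n_1\in\{0,1\}$ and $k\ge1/p>n_1$.

If $J>1/2$, the two cases show that $v_\mu<\ln4$ for $\mu>n_1$, and $v_\mu<\ln2$ for $\mu>n_2$. Also every $v_\mu\le tkp$, and $\ln2\le tkp/2$. Thus

$$tk=\sum_\mu v_\mu\le n_1tkp+k\ln2+(n_2-2n_1)\ln2\le\tfrac12n_2\,tkp+k\ln2.$$

Using $p/g\le1-p/2$, we obtain $1<(1-p/2+1/t)\ln2$. This contradicts the condition on $t$ and proves (5).

Now tilt the law of $R$ by the integrand in (5). The relative entropy of the law of $S$ with respect to this tilted law is nonnegative, and $\mathbb Ew(S)=u$. Therefore

$$H(S)\le k\big[h(p)-(L-t)(p-u)\big]-\ln2. \tag{6}$$

For the exponential, take $t=L=2\beta$. This is allowed because $1/L-p/2$ decreases in $L\ge2$, and at $L=2$ it is less than $0.441<1/\ln2-1$. Since $h(p)=\ln2-\alpha_1$, Lemma 1 follows.

For the polynomial, $L=2\nu/m\ge4$, so $t=0.6L$ is allowed. Put $u_1=(1-m_1)/2=p(m_1)$, so that $u\le u_1\le p$. We have $m_1\ge\tanh2>0.96$, and on $[m_1,1]$ the derivative of $p(\cdot)$ is at most $4e^{-4}/0.96<0.08$. Hence $p-u_1\le0.16(p-u)$. By concavity,

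$$h(p)-h(u_1)\le\frac{2\nu}{m_1}(p-u_1)\le0.17L(p-u).$$

The bracket in (6) is therefore at most $h(u_1)=\ln2-\alpha_1$. ∎

## Appendix B. Tails of weighted Bernoulli sums.

Lemma 3 is a local tail bound of the kind studied in [12, 13]. We include a proof.

Part (i) follows from $\mathbb EY=0$ and $\mathbb EY^4\le C(\mathbb EY^2)^2$.

For $t\ge0$ and $s\ge\max c_\mu$, stop the partial sums when they first exceed $t$. The overshoot is at most $s$. The remaining sum exceeds $s$ with probability at most $e^{-2s^2/\|c\|_2^2}$ by Hoeffding's inequality, and it is nonnegative with probability at least $c_0$. Hence

$$\mathbb P(Y>t+2s)\le c_0^{-1}e^{-2s^2/\|c\|_2^2}\,\mathbb P(Y>t). \tag{7}$$

This proves (ii) for $t\ge0$. For $t<0$, use (i).

For (iii), take an integer $l\ge4/\delta^2$. The terms with $c_\mu^2>1/l$ contribute at most $\sqrt l$. Divide the others into at most $l$ groups, each of squared norm at most $2/l$. If $t\ge\sqrt l+l\delta$ and $Y>t+\delta$, some group has sum greater than $\delta$. Apply (7) to that group with $s=\delta/2$, conditionally on all other terms. Summing over the groups gives

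$$\mathbb P(Y>t+\delta)\le l\,c_0^{-1}e^{-l\delta^2/4}\,\mathbb P(Y>t).$$

Let $l\to\infty$. ∎

## Appendix C. Conditional variance of the Gaussian landscape.

We prove Lemma 4. Let $d=\lceil C\ln N\ln Q\rceil$. First we find an index $j$ such that

$$\binom Nj f_l^2\ge N^{-C'd}\|F\|^2\qquad\text{for all }|l-j|\le d. \tag{8}$$

For the exponential, $f_{l+1}/f_l=\tanh\beta$, and some degree carries at least a fraction $1/(N+1)$ of $\|F\|^2$. Shifting that degree by at most $d$, away from the endpoints, gives (8).

For the polynomial, rescale to $F=x_+^n$. Repeated central differences give, for $l\le\min(n,N)$,

$$f_l=\tfrac12n(n-1)\cdots(n-l+1)\,\mathbb E|Y_l|^{n-l}.$$

Here $Y_l$ is a sum of $N-l$ independent signs and $l$ independent uniform variables $U$ on $[-1,1]$. The bounds $|Y_l|\le N$ and $\mathbb E|y+U|^k\ge(|y|+1)^k/(2k+2)$ show that $f_{l+1}\ge f_l/(4N)$ for $l<\min(n,N)$. Also $f_{l+1}\le f_l$, since the $l$-th difference of $F$ is nonnegative. The part of $F$ with the parity of $n$ is $x^n/2$, so the degrees at most $n$ carry at least half of $\|F\|^2$. Now (8) follows as before.

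Next we separate $\sigma$ from the other states by the probabilistic polynomial for OR [14]. Choose $s$ uniformly from $0,\dots,\lceil\log_2N\rceil$, and form a set $A$ by including each site with probability $2^{-s}$. Any given $\sigma'\ne\sigma$ differs from $\sigma$ at exactly one site of $A$ with probability at least $c/\ln N$. Hence there are sets $A_1,\dots,A_d$ for which

$$\psi(\sigma')=\prod_{k=1}^d\Big(1-\sum_{i\in A_k}\mathbf 1\{\sigma_i'\ne\sigma_i\}\Big)\cdot\binom Nj^{-1}\sum_{|B|=j}\sigma_B\sigma'_B$$

equals one at $\sigma$ and vanishes at the $Q$ other states.

The Walsh coefficients $\hat\psi(B)$ are supported on $\big||B|-j\big|\le d$, and $\sum_B\hat\psi(B)^2\le N^{2d}/\binom Nj$. By (8), the Gaussian variable

$$Z=\|F\|\sum_B g_B\,\hat\psi(B)/f_{|B|}$$

has variance at most $N^{C''d}$. Its covariance with $G(\sigma')$ is $\psi(\sigma')$. It is therefore independent of the conditioning values and has covariance one with $G(\sigma)$. By the Cauchy–Schwarz inequality, the conditional variance of $G(\sigma)$ is at least $N^{-C''d}$. ∎
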